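# A SHORT CONVERGENCE PROOF FOR THE CUTTING PLANE ALGORITHM OF KAPUR AND VAN SLYKE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kapur and Van Slyke treat a linear control problem with convex lower semi-continuous cost, compact convex control sets and linear state constraints by adding one integral inequality at each iteration. They proved that every weak cluster point of the resulting controls is optimal. We prove this theorem, under their assumptions, by applying the bounded convergence theorem to the cuts. No subgradients or compact operators are needed. We also give a short proof of their Banach space theorem, in which the subgradients are assumed to lie in a compact set, and we recover their strong convergence theorems for feasible problems with uniformly convex cost.

## 1. INTRODUCTION AND SUMMARY

The paper has three parts. The first, Section 2, concerns the cutting plane algorithm of Cheney and Goldstein [2] and Kelley [7] in a Banach space. Theorem 2.1 is the theorem of Kapur and Van Slyke [6, Theorem 3.1] for compact sets of subgradients. Its proof adds two inequalities and takes no limit of subgradients. The original proof is also short, so the saving here is modest.

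The second part, Section 3, proves the main result of [6], the convergence of their algorithm for state constrained control problems [6, Theorem 4.1]. The original proof reduces this to the Banach space theorem. That takes four lemmas: the solution operator is compact, the total constraint violation is convex and continuous, the cuts are its subgradients, and these subgradients form a compact set (by the Ascoli–Arzelà theorem). We replace the four lemmas and the Banach space theorem by one remark about real numbers:

$$
a_i\to a \ \text{ and } \ b_i\to a \qquad\text{imply}\qquad \mathbf 1\{a_i>0\}\,b_i\to \max(a,0).
$$

A cut made at one iterate and evaluated at a later one is an integral of such products. So along a weakly convergent subsequence these nonpositive integrals tend to the total violation of the limit, which must therefore be zero.

The third part consists of Sections 4 and 5. Section 4 obtains the four strong convergence theorems of [6] together. The argument there is not new in substance. It follows Levitin and Polyak [11] for uniform convexity and Topkis [12] for the deletion of cuts. Section 5 gives a generalization and an example.

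Testing a cut against a later iterate is the classical device of [2] and [7]. The general theories of Topkis [12], Eaves and Zangwill [5] and Combettes [3] derive convergence from a limiting property of the cuts, which has to be verified in each application. Lemma 3.2 verifies a property of this kind directly. The separation argument in Theorem 2.1 is the counterpart, for subgradients, of a known one for iterates; see Lan [9, Proposition 1]. Related algorithms in function space are studied by Kryazhimskii and Ruszczyński [8] and by Buchheim, Grütering and Meyer [1]. We have not found the proof of Section 3 in the literature. No result of these papers, or of [6], is used below.

## 2. THE ALGORITHM IN A BANACH SPACE

We write $\rightharpoonup$ for weak convergence and use three textbook facts [4].

- **(F1)** A closed convex subset of a Banach space is weakly closed. Hence a lower semi-continuous convex function is weakly lower semi-continuous.
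- **(F2)** A bounded sequence in a Hilbert space has a weakly convergent subsequence.
- **(F3)** A weakly sequentially compact set is bounded.

Let $S$ be a convex, weakly sequentially compact subset of a Banach space $\mathcal U$. Let $c$ and $g$ be real valued, convex and lower semi-continuous on $\mathcal U$. The problem is

$$
\text{Minimize } c(u)\quad\text{subject to}\quad u\in S,\quad g(u)\le 0. \tag{2.1}
$$

**Algorithm:**

*Step 0:* Put $S_1=S$ and $k=1$.

*Step 1:* Let $u^k$ minimize $c$ on $S_k$. If $u^k$ is feasible, stop.

*Step 2:* Choose a subgradient $p^k$ of $g$ at $u^k$. Let $S_{k+1}$ consist of the points $u\in S_k$ which satisfy the $k$th cut,

$$
g(u^k)+\langle p^k,u-u^k\rangle\le 0. \tag{2.2}
$$

Increase $k$ by one and return to Step 1.

The left side of (2.2) is at most $g(u)$, so no feasible point is cut off. In particular the algorithm stops only at a solution. The following standard lemma does not depend on how the cuts are made, and it is all that Section 3 needs besides (F1) and (F2).

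**Lemma 2.1:** *Let $F\subset S_k\subset S$ for all $k$, with each $S_k$ closed and convex. If $F\ne\emptyset$, then $c$ attains its minimum on each $S_k$. If $u^k$ minimizes $c$ on $S_k$ and $u^{k_i}\rightharpoonup u\in F$, then $u$ minimizes $c$ on $F$.*

**Proof:** A minimizing sequence in $S_k$ has a weakly convergent subsequence. By (F1) its limit lies in $S_k$ and is a minimizer. For the second assertion, (F1) gives $c(u)\le\liminf c(u^{k_i})\le c(v)$ for every $v\in F$. ∎

**Theorem 2.1:** *Suppose the algorithm generates an infinite sequence and the $p^k$ lie in a norm compact subset of $\mathcal U^*$. Then $g(u^k)\to0$, the sequence $\{u^k\}$ has a weakly convergent subsequence, and the limit of every such subsequence solves (2.1).*

**Proof:** Let $j<k$. Since $p^k$ is a subgradient at $u^k$, and $u^k$ satisfies the $j$th cut,

$$
g(u^k)-g(u^j)\le\langle p^k,u^k-u^j\rangle,\qquad g(u^j)\le-\langle p^j,u^k-u^j\rangle .
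$$

Let $\Delta$ be the diameter of $S$, which is finite by (F3). Adding the two inequalities gives

$$
0<g(u^k)\le\langle p^k-p^j,\,u^k-u^j\rangle\le\Delta\,\|p^k-p^j\|.
$$

So for each $\varepsilon>0$ the $p^k$ with $g(u^k)>\varepsilon$ are more than $\varepsilon/\Delta$ apart. By compactness there are only finitely many such $k$, and thus $g(u^k)\to 0$. A weakly convergent subsequence exists because $u^k\in S$. Any such limit is feasible by (F1) and optimal by Lemma 2.1. ∎

## 3. LINEAR CONTROL PROBLEMS WITH STATE SPACE CONSTRAINTS

Let the cost $C$ be real valued, convex and lower semi-continuous on $L_2^r[0,T]$. It may depend on the control both directly and through the trajectory. The problem is

$$
\begin{aligned}
\text{Minimize}\quad & C(u) && \text{(3.1a)}\\
\text{subject to}\quad & \dot x(t)=A(t)x(t)+B(t)u(t)\ \text{ a.e.},\quad x(0)=\xi, && \text{(3.1b)}\\
& u(t)\in U(t)\ \text{ a.e.},\quad x(T)\in X^T, && \text{(3.1c)}\\
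& D(t)x(t)\le d(t)\ \text{ a.e.}, && \text{(3.1d)}
\end{aligned}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^r$ and $d(t)\in\mathbb R^m$. The assumptions are those of [6].

**Assumption A1:** $A$, $B$, $D$ and $d$ are bounded and measurable.

**Assumption A2:** Controls are measurable.

**Assumption A3:** The sets $U(t)$ are nonempty, compact and convex, and vary continuously with $t$ in the Hausdorff metric.

**Assumption A4:** $X^T$ is closed and convex.

Let $x_u$ be the solution of (3.1b), and let $S$ be the set of controls satisfying (3.1c) with $x=x_u$. Define the residual $\rho_u$ and its sign pattern $\pi_u$ by

$$
\rho_u(t)=D(t)x_u(t)-d(t),\qquad \pi_{u,\nu}(t)=\mathbf 1\{\rho_{u,\nu}(t)>0\},\quad \nu=1,\dots,m .
$$

The feasible set is $F=\{u\in S:\rho_u\le0 \text{ a.e.}\}$.

**Algorithm:**

*Step 0:* Put $S_1=S$ and $k=1$.

*Step 1:* Let $u^k$ minimize $C$ on $S_k$, and put $x^k=x_{u^k}$. If $u^k\in F$, stop.

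*Step 2:* Let $S_{k+1}$ consist of the controls $u\in S_k$ which satisfy the $k$th cut,

$$
\int_0^T\pi_{u^k}(t)\cdot\rho_u(t)\,dt\le0. \tag{3.2}
$$

Increase $k$ by one and return to Step 1.

In [6] the cut (3.2) is written as $x_{n+k}(T)\le 0$, for a new state variable with $\dot x_{n+k}=\pi_{u^k}\cdot\rho_u$ and $x_{n+k}(0)=0$. Thus the problem in Step 1 has no state constraints before time $T$.

**Theorem 3.1:** *Assume A1 to A4. If (3.1) is feasible, the algorithm either stops at a solution or generates an infinite sequence. Every infinite sequence $\{u^k\}$ which it generates has a weakly convergent subsequence. Whenever $u^{k_i}\rightharpoonup u$, the trajectories $x^{k_i}$ converge strongly in $L_2^n[0,T]$ to $x_u$, and the pair $u,x_u$ solves (3.1).*

The first lemma collects routine facts about linear systems. The second is the substance of the proof.

**Lemma 3.1:** *$S$ is convex and weakly sequentially compact, and the trajectories $x_u$, $u\in S$, are uniformly bounded. If $v^i\rightharpoonup u$, then $x_{v^i}(t)\to x_u(t)$ for every $t$.*

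**Proof:** By variation of constants [10],

$$
x_u(t)=\Phi(t;0)\xi+\int_0^t\Phi(t;s)B(s)u(s)\,ds,
$$

where the transition matrix $\Phi$ is continuous on $[0,T]^2$. Hence $u\mapsto x_u(t)$ is affine, and for some constant $M$,

$$
|x_u(t)-x_v(t)|\le M\|u-v\|\qquad(0\le t\le T). \tag{3.3}
$$

A continuous affine map into $\mathbb R^n$ is weakly continuous, which proves the last assertion.

By A3 the function $t\mapsto\max\{|z|:z\in U(t)\}$ is continuous. So the controls in $S$ are uniformly bounded, and hence so are their trajectories. By A3 and A4, $S$ is convex. It is closed by (3.3) and because a sequence converging in $L_2$ has a subsequence converging almost everywhere. Now apply (F2) and (F1). ∎

**Lemma 3.2:** *Let $v^i,w^i\in S$, with $v^i\rightharpoonup u$ and $w^i\rightharpoonup u$. If $\int_0^T\pi_{v^i}\cdot\rho_{w^i}\,dt\le0$ for every $i$, then $u\in F$.*

**Proof:** Fix $t$ and $\nu$. By Lemma 3.1, both $a_i=\rho_{v^i,\nu}(t)$ and $b_i=\rho_{w^i,\nu}(t)$ tend to $a=\rho_{u,\nu}(t)$. The factor $\mathbf 1\{a_i>0\}$ is eventually $1$ if $a>0$ and eventually $0$ if $a<0$. If $a=0$, then $b_i\to0$. In every case $\mathbf 1\{a_i>0\}\,b_i\to\max(a,0)$. The residuals are uniformly bounded, so the bounded convergence theorem gives

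$$
\int_0^T\sum_{\nu=1}^m\max(\rho_{u,\nu},0)\,dt=\lim_{i\to\infty}\int_0^T\pi_{v^i}\cdot\rho_{w^i}\,dt\le0 .
$$

Thus $\rho_u\le0$ almost everywhere. Also $u\in S$, by Lemma 3.1. ∎

**Proof of Theorem 3.1:** Each cut is affine in $u$, is continuous by (3.3), and holds on $F$. So $S_k$ is closed and convex and contains $F$. The first two assertions now follow from Lemmas 2.1 and 3.1.

Let $u^{k_i}\rightharpoonup u$. The trajectories converge pointwise and boundedly, hence in $L_2^n[0,T]$. The next term $u^{k_{i+1}}$ of the subsequence satisfies the cut made at $u^{k_i}$. So Lemma 3.2, with $v^i=u^{k_i}$ and $w^i=u^{k_{i+1}}$, gives $u\in F$. By Lemma 2.1, $u$ is optimal. ∎

**Remark:** By (3.1b) the trajectories have a common Lipschitz constant, so their pointwise convergence is in fact uniform.

## 4. UNIFORMLY CONVEX COSTS AND THE DELETION OF CUTS

In this section $c$ denotes the cost and $F$ the feasible set of either (2.1) or (3.1). We use the definition of uniform convexity adopted in [6].

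**Definition:** The function $c$ is *uniformly convex* on $S$ if there is a nondecreasing function $\delta$, with $\delta(0)=0$ and $\delta(\tau)>0$ for $\tau>0$, such that any distinct $u,v\in S$ admit a $\lambda\in(0,1)$ with

$$
c((1-\lambda)u+\lambda v)\le(1-\lambda)c(u)+\lambda c(v)-\delta(\|u-v\|).
$$

**Revised Algorithm:** In Step 2 of either algorithm, before adding the new cut, delete any of the old cuts which $u^k$ satisfies strictly.

Deleting none gives the original algorithms. Deleting all of them gives the revised algorithms of [6].

**Theorem 4.1:** *Consider either problem (2.1) with $\{p^k\}$ bounded, or problem (3.1) under A1 to A4. Suppose that the problem is feasible and its cost is uniformly convex on $S$. Then any infinite sequence $\{u^k\}$ generated by the revised algorithm converges in norm to the unique solution. In problem (3.1) the trajectories converge uniformly.*

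**Proof:** Let $Q_k$ be the set of points of $S$ satisfying the old cuts retained at iteration $k$. It is convex and contains $F$, $u^k$ and $u^{k+1}$. The finitely many deleted cuts hold strictly near $u^k$. So $u^k$ is a local minimizer of $c$ on $Q_k$, and by convexity a global one.

For $v\in Q_k$ other than $u^k$, uniform convexity now gives

$$
c(u^k)\le c((1-\lambda)u^k+\lambda v)\le c(v)-\delta(\|v-u^k\|).
$$

Therefore

$$
\delta(\|v-u^k\|)\le c(v)-c(u^k)\qquad\text{for all } v\in Q_k. \tag{4.1}
$$

Taking $v=u^{k+1}$ shows that $c(u^k)$ is nondecreasing, and taking $v\in F$ shows that it is bounded above. Hence it converges, and (4.1) gives $\|u^{k+1}-u^k\|\to0$.

Choose a subsequence with $u^{k_i}\rightharpoonup u$. Then also $u^{k_i+1}\rightharpoonup u$, and $u^{k_i+1}$ satisfies the cut made at $u^{k_i}$. In problem (3.1), Lemma 3.2 gives $u\in F$. In problem (2.1), the same conclusion follows from (F1) and

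$$
g(u^{k_i})\le\|p^{k_i}\|\,\|u^{k_i+1}-u^{k_i}\|\to0 .
$$

By Lemma 2.1, $u$ is optimal. By (F1), $c(u)\le\lim c(u^k)$, so $c(u^k)$ increases to the optimal value. For any solution $v$, (4.1) then gives $u^k\to v$. This proves both convergence and uniqueness. The assertion about trajectories follows from (3.3). ∎

Theorem 4.1 contains Theorems 3.2, 3.3, 4.2 and 4.3 of [6]. When no cuts are deleted, feasibility already follows from our Theorem 2.1 or Theorem 3.1 under the hypotheses of [6]. When cuts are deleted, the proof in [6] assumes feasibility as well.

## 5. A GENERALIZATION AND AN EXAMPLE

Lemma 3.2 does not use the linearity of the state constraints. Replace (3.1d) by $q(t,x(t))\le0$, where each component of $q$ is measurable in $t$, convex in $x\in\mathbb R^n$, and bounded on bounded subsets of $[0,T]\times\mathbb R^n$. Put $\rho_u(t)=q(t,x_u(t))$. Since $q$ is continuous in $x$, weak convergence of controls in $S$ still gives bounded pointwise convergence of the residuals. Each cut (3.2) then defines a closed convex subset of $S$ containing $F$. So Theorem 3.1 holds with the same proof.

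In Theorem 2.1, on the other hand, compactness of the subgradients cannot be weakened to boundedness.

**Example:** Let $\mathcal U$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$, and let $S$ be the closed ball of radius $2$ about the origin. Take $c=0$ and $g(u)=\|u\|^2-\tfrac12$. Put $u^k=e_0+e_k$ for $k\ge1$, so that $g(u^k)=\tfrac32$ and $p^k=2u^k$. For $j<k$,

$$
g(u^j)+\langle p^j,u^k-u^j\rangle=\tfrac32-2<0 .
$$

Thus $\{u^k\}$ is a possible run of the algorithm, and its subgradients are bounded. Its weak limit $e_0$ is infeasible.
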